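# The Number of Graphs with Four Given Histogram Moments Can Jump

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a rooted graph $F$, and consider the dense graphs on $n$ vertices whose $F$-degree distribution has approximately prescribed first $d$ moments. On the scale $n^2$, the logarithm of their number is given by a maximum entropy problem. We ask whether this exponent can be discontinuous in the interior of the region of feasible moments. For ordinary degrees we give a complete answer: the exponent is continuous in the interior if and only if $d\le 3$. For every connected graph $F$ with at least one edge, and with a root satisfying an explicit condition, we show that four moments produce a jump across a smooth hypersurface. Every such graph has a root of this kind, and in cliques, cycles and trees all roots qualify.

## 1 Introduction

Let $G$ be a large dense graph and let $F$ be a small rooted graph. The $F$-degree of a vertex is the number of copies of $F$ rooted at it. Suppose that we summarize the histogram of $F$-degrees by its first $d$ moments, say by its mean, variance, skewness and kurtosis. The number of graphs sharing this summary measures how much of $G$ remains unknown. Moments are only estimated up to some tolerance, so we would like this count to be stable. Can an arbitrarily small change in the tolerance multiply it by $\exp(\Omega(n^2))$, even when all nearby moment vectors are feasible? If so, how many moments does it take?

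**Contribution and techniques.** We show that four moments suffice for every connected $F$ with an *admissible* root (Theorem 1). Every connected graph with an edge has such a root. When $F$ is an edge, jumps occur for every $d\ge4$ and for no smaller $d$ (Theorem 2).

The jump occurs at an explicit graph, best described through its complement. This consists of a clique on $3\epsilon n$ vertices, a third of which have $2\epsilon n$ further random neighbors each. The proof has three parts. First, a different construction realizes all nearby moment vectors. Second, an inequality of Erdős–Gallai type shows that any graph with nearly the same moments and nearly as much entropy must resemble ours. Third, among the graphs that resemble ours and match its first three moments, ours has the smallest fourth moment. Lowering the fourth moment is therefore possible, but costs a fixed fraction of the entropy.

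**Motivation.** Stein Ioushua and Shayevitz [16] count graphs with a given $F$-histogram by passing to the densities of $F^1,\dots,F^d$, where $F^m$ consists of $m$ copies of $F$ glued at the root. These densities are the moments of the histogram. Their error term involves an "effective radius", which measures the sensitivity of the entropy problem to its constraints. They dispense with it for $d=1$, and identify continuity for $d>1$ as the main point left open. Our results show that this continuity can fail in the interior of the feasible region, even for edges and triangles.

**Organization.** Sections 2 and 3 cover earlier work and notation, and Section 4 states the results. Section 5 sets up the scaling used in the proofs. Section 6 proves Theorem 1, and Section 7 proves Theorem 2. Section 8 lists what remains open. Two technical proofs appear in the Appendix.

## 2 Related work

Dense graphs with a given degree sequence are described by a concave maximum entropy problem [2, 3]. For finitely many density constraints the problem is not concave. Its role in counting comes from the large deviation principle of Chatterjee and Varadhan [4]; see [13]. With one constraint the optimum is continuous [4, 12]. With two, phase transitions are known in the edge–triangle and edge–star models [14, 9, 15], and Chin [5] recently found a first order transition for sparse lower tails. These are singularities of the optimizer or of a derivative of the optimum. We are concerned with jumps of the optimum itself.

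Earlier work leaves room for such jumps. Dembo and Lubetzky [6] state their tail asymptotics for $G(n,m)$ only at right-continuity points of the rate function, and [16] gives a jump for an artificial function of the edge density. The closest mechanism involving actual densities is suggested by Fox and Wei [8], who show that graphs of even girth are locally Sidorenko. For a nonbipartite such graph, a constant graphon can be a local but not a global minimizer at fixed edge density. This mechanism is unavailable for histogram moments, since $t(F^2)\ge t(F)^2$ places all constant graphons on the boundary. We know of no earlier interior jump for the families $F^1,\dots,F^d$, even for stars.

We borrow several ideas. Competition between two extremal structures for degree moments goes back to Ahlswede and Katona [1]. Our variations of a single row are versions of the "worth" functional of Radin and Sadun [15]. The principle that paths and shortest cycles dominate a signed expansion is due to Lovász [10].

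## 3 Preliminaries and Notation

Throughout, $F$ is connected, has $e\ge1$ edges, and has a root $o$ of degree $\rho$. A graphon is a symmetric measurable $W:[0,1]^2\to[0,1]$. Its $F$-degree function is
$$f_W(x)=\mathbb E\prod_{ij\in E(F)}W(x_i,x_j),$$
where $x_o=x$ and the other $x_i$ are independent and uniform. The density of $F^m$ is $\int f_W^m$. Let $\boldsymbol t(W)=(\int f_W^m)_{m=1}^d$, and let $\mathcal R_d$ be the range of $\boldsymbol t$. With $h$ the binary entropy function in natural units, put
$$H(W)=\tfrac12\iint h(W),\qquad \Psi_d(\boldsymbol\phi)=\max\{H(W):\boldsymbol t(W)=\boldsymbol\phi\}.$$

In the cut metric, the space of graphons is compact, $\boldsymbol t$ is continuous, and $H$ is upper semicontinuous [11, 4]. Hence the maximum is attained and $\Psi_d$ is upper semicontinuous on $\mathcal R_d$.

Let $\mathcal N_n(\Omega)$ be the number of $n$-vertex graphs with density vector in $\Omega$. By [4, Theorem 2.3],
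$$\sup_{\operatorname{int}\Omega}\Psi_d\le\liminf_n\frac{\log\mathcal N_n(\Omega)}{n^2}\le\limsup_n\frac{\log\mathcal N_n(\Omega)}{n^2}\le\sup_{\overline\Omega}\Psi_d. \tag{1}$$
Labeling the vertices makes no difference on this scale.

We use Brouwer's theorem in the following form. Suppose that continuous maps converge uniformly near $\xi$ to a map $G$ that is a local diffeomorphism at $\xi$. Then their images of any fixed neighborhood of $\xi$ eventually contain a fixed ball about $G(\xi)$.

## 4 Problem Setting and Main Results

A *pattern* is a pair $(\Gamma,I)$ with the following properties: $\Gamma$ is a nonempty subgraph of $F$ without isolated vertices, $I\subseteq V(\Gamma)$ is independent in $F$, and every edge of $\Gamma$ has exactly one end in $I$.

If no pattern is a cycle, we call every root *admissible*. Otherwise, let $2\ell$ be the least length of a cycle pattern. Let $N$ be the number of cycle patterns of that length, and let $N_o$ be the number of these with $o\in I$. The root is *admissible* if
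$$\frac{N_o}{N}>\frac{\rho}{2e}. \tag{2}$$

Summed over all choices of root, the left side gives $\ell\ge2$ and the right side gives $1$. So an admissible root always exists. All roots are admissible if $F$ is vertex-transitive or has no even cycle.

**Theorem 1.** *Let $F$ be connected, with at least one edge and an admissible root. There are an open ball $\mathcal U\subset\mathcal R_4$, constants $\sigma_-<\sigma_+$, and a smooth function $\zeta$ on $\mathcal U$, vanishing at the center and with nowhere vanishing partial derivatives, such that*
$$\Psi_4\ge\sigma_+\ \text{ on }\{\zeta=0\},\qquad 0<\Psi_4\le\sigma_-\ \text{ on }\{\zeta<0\}.$$

To translate this into counting, take a small closed cube with a corner at the center of $\mathcal U$, oriented so that $\zeta<0$ on the rest of the cube. The two outer bounds in (1) differ for this cube. Every larger concentric cube contains the density vectors of at least $\exp((\sigma_+-o(1))n^2)$ graphs. For every smaller one, the number is at most $\exp((\sigma_-+o(1))n^2)$.

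**Theorem 2.** *Let $F$ be an edge. Then $\Psi_d$ is continuous on the interior of $\mathcal R_d$ if and only if $d\le3$.*

## 5 Nearly Complete Graphons

Let $\epsilon>0$ be small, and let $X=[0,1/\epsilon]$ with Lebesgue measure. We represent $W$ by the *kernel* $U(x,x')=1-W(\epsilon x,\epsilon x')$ on $X^2$. Define
$$u(x)=\int U(x,x')\,dx',\qquad y(x)=\frac{1-f_W(\epsilon x)}{\rho\epsilon},\qquad m_k=\int u^k,$$
$$M_1=\frac\rho e\int y,\qquad M_k=\int y^k\quad(k=2,3,4).$$
For fixed $\epsilon$ and $d=4$, the vector $M(U)$ is an invertible affine function of $\boldsymbol t(W)$. We normalize the entropy as
$$\mathcal E(U)=\frac{H(W)}{\epsilon^2\log(1/\epsilon)}=\frac{\iint h(U)}{2\log(1/\epsilon)}.$$
Unless stated otherwise, asymptotic notation refers to $\epsilon\to0$. The first lemma says that $F$-degrees behave like ordinary degrees in this scaling.

**Lemma 1.** *Every kernel satisfies $u\le\rho y$. If $m_1=O(1)$, then $y\le u+O(\epsilon)$ and $y=u+O(\epsilon(1+u^2))$. Suppose that $U$ and $U'$ both have $m_1=O(1)$, and put $V=U-U'$ and $\bar u=\max(u,u')$. Then*
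$$y(x)-y'(x)=\int V(x,x')\,dx'+O\Big(\epsilon\int|V(x,x')|\big(1+\bar u(x)+\bar u(x')\big)dx'+\epsilon\|V\|_1\Big),$$
$$M_1(U)-M_1(U')=\iint V+O\Big(\epsilon\iint|V(x,x')|(1+\bar u(x))\Big).$$

*Proof.* We have $1-\rho\epsilon y(x)=\mathbb E\prod(1-U(x_i,x_j))$, with $x_o=x$ and the other points uniform in $X$. Keeping only one root edge gives $u\le\rho y$. The union bound gives $y\le u+O(\epsilon)$.

Now differentiate the product along the segment from $U'$ to $U$. Each edge $ij$ contributes $-V(x_i,x_j)$ times the other factors. Conditioned on $x_i,x_j$ alone, the product of those factors has mean $1-O(\epsilon(1+\bar u(x_i)+\bar u(x_j)))$, by the union bound. This applies to the $\rho$ root edges when $x$ is fixed, and to all $e$ edges when $x$ is averaged. For fixed $x$, each non-root edge contributes at most $\epsilon^2\|V\|_1$ in absolute value. This proves both displays. Taking $U'=0$ gives the remaining estimate. ∎

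In particular, if $M(U)$ is bounded, then so are $m_1,\dots,m_4$, and $M_k=m_k+O(\epsilon)$ for $k\le3$. If $m_1$ and $u$ are bounded, this estimate holds for all $k\le4$.

We next define the model kernels. For $\theta=(a,c,q)$ near $\theta_0=(1,2,2)$, split $X$ into $A,C,B$ with $|A|=a$ and $|C|=c$. Let $U_\theta$ equal $1$ on $(A\cup C)^2$, equal $q/|B|$ on $A\times B$, and vanish elsewhere. All such definitions are extended symmetrically.

Put $\Phi_\epsilon(\theta)=M(U_\theta)$ and $b=a+c$. On the three classes, $y$ is a rational function of $(\epsilon,\theta)$ that is regular at $\epsilon=0$, where its values are $b+q$, $b$ and $0$. Thus $\Phi_\epsilon(\theta)$ is jointly smooth up to $\epsilon=0$, and
$$\Phi_0(\theta)=\Big(b^2+2aq,\ \big(a(b+q)^k+cb^k\big)_{k=2,3,4}\Big),\qquad \mathcal E(U_\theta)=aq+O\Big(\frac1{\log(1/\epsilon)}\Big). \tag{3}$$
The jump will occur near
$$\mu=\Phi_0(\theta_0)=(13,43,179,787).$$

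The Lagrange multipliers at this point are encoded by
$$P(s)=\frac{2546s^2-1634s^3+164s^4}{7545},\qquad p(s)=s+P(s),\qquad\gamma=\frac{239}{503}.$$
Let $L$ be the linear functional with $L(M)=M_1+\int P(y)$.

**Lemma 2.**

(a) *$p'(5)=-1$, $p'(3)=-\gamma$, $p'(0)=1$, and $p''(0),p''(5)>0$.*

(b) *On $[0,1]\times[0,2]\times[0,\infty)$, the function*
$$J(\pi)=p(\pi_1+\pi_2+\pi_3)-\pi_1-\gamma\pi_2+\pi_3$$
*is nonnegative, and vanishes only at $(0,0,0)$, $(1,2,0)$ and $(1,2,2)$.*

(c) *$L\circ\Phi_0$ is stationary at $\theta_0$, and the first three coordinates of $\Phi_0$ have a nonsingular Jacobian there.*

*Proof.* See Appendix A.1. ∎

## 6 Proof of Main Result

### 6.1 All nearby moments are feasible

**Lemma 3.** *There is a four-parameter family of step kernels, with bounded degrees and positive entropy, on which $M$ converges uniformly to a local diffeomorphism onto a neighborhood of $\mu$. Hence, for small $\epsilon$, this family attains every point of a fixed ball about $\mu$.*

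*Proof.* Put $a_0=1.763$ and let $K$ be large. The parameters are $\lambda,c,w_1,w_2>0$. Take classes $A,C,D$ of measures $a_0,c,w_2/K^4$, and let $B$ be the rest. The kernel equals

- $1$ on $A\times(A\cup C)$,
- $(\lambda-a_0-c)/|B|$ on $A\times B$,
- $K/|B|$ on $D\times B$,
- $w_1/|B|^2$ on $B^2$,

and vanishes elsewhere. As $\epsilon\to0$,
$$M_1\to2a_0\lambda-a_0^2+w_1+2w_2K^{-3},\qquad M_k\to a_0\lambda^k+ca_0^k+w_2K^{k-4}\quad(k\ge2).$$
This limit map converges in $C^1$ as $K\to\infty$. It therefore suffices to find a regular preimage of $\mu$ for $K=\infty$, and then fix a large $K$.

The equations $M_2=43$ and $M_3=179$ give $a_0\lambda^2(\lambda-a_0)=103.191$. Thus $4.568<\lambda<4.5681$ and $1.99<c<2$, so $\lambda>a_0+c$. Moreover,
$$2a_0\lambda-a_0^2<12.999,\qquad a_0\lambda^4+ca_0^4=179a_0+103.191\lambda<786.97.$$
Hence the other two equations have solutions $w_1,w_2>0$. Up to sign, the Jacobian determinant is $a_0^3\lambda(3\lambda-2a_0)\ne0$. ∎

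### 6.2 High entropy determines the rough structure

Call a sequence of pairs $(\epsilon,U)$ *critical* if $\epsilon\to0$, $M(U)\to\mu$ and $\liminf\mathcal E(U)\ge2$. For such a sequence, put
$$A_0=\{u>4\},\qquad C_0=\{3/2<u\le4\},\qquad B_0=\{u\le3/2\}.$$
Let $\pi(x)$ be the vector of integrals of $U(x,\cdot)$ over $A_0,C_0,B_0$, in this order.

**Lemma 4.** *Along a critical sequence, $|A_0|\to1$, $|C_0|\to2$, and*
$$\int_{A_0}|\pi-(1,2,2)|_1+\int_{C_0}|\pi-(1,2,0)|_1+\int_{B_0}u^2\to0.$$

*Proof.* By Lemma 1, $(m_1,m_2,m_3)\to(13,43,179)$. The probability density $U/m_1$ has nonnegative mutual information, and $h(U)\le U+U\log(1/U)$. Therefore
$$\iint h(U)\le2\int u\log(1/u)+O(1).$$
Since $u\log(\epsilon/u)\le\epsilon$, we get $\mathcal E(U)\le\int_{u\le\delta}u+o(1)$ for each fixed $\delta>0$. Letting $\delta\to0$ slowly enough, we have
$$\int_{u\le\delta}u\ge2-o(1). \tag{4}$$

Let $S=A_0\cup C_0$ and $r=|S|$. Eventually $r\le2m_1/3<8.7$. For a lower bound, consider the function $u(u-3/2)(6-u)$. It is nonpositive on $B_0$ and at most $21$ on $S$. Its integral tends to $26.5$, and by (4) the set $\{u\le\delta\}$ contributes at most $-18+o(1)$. Hence $21r\ge44.5-o(1)$, so eventually $r>2$.

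A point of $S$ has degree at most $r$ inside $S$. This gives the Erdős–Gallai type inequality (cf. [7])
$$\int_S(u-r)_+\le\int_{B_0}u. \tag{5}$$
To use it, put $\nu=6/83$ and
$$R(s)=s-\nu s\big[(5-s)^2+r(10-s)\big],$$
$$\psi(s)=\begin{cases}s\big[\nu(5-s)^2+\nu r(10-s)-2\big],&0\le s\le3/2,\\ (r-s)\big(1-\nu(5-s)^2\big),&3/2<s\le r,\\ \nu(s-r)(s-5)^2,&s>r.\end{cases}$$
For $2<r<8.7$ we have $\psi\ge0$, and $\psi(s)/s$ is bounded away from zero on $(0,3/2]$. Direct expansion gives
$$\psi(s)+R(s)=\begin{cases}-s,&s\le3/2,\\ (s-r)_+-\frac{67}{83}r,&s>3/2.\end{cases}$$
Integrating and applying (5),
$$\begin{aligned}\int\psi(u)&\le-\tfrac{67}{83}r^2-13+\nu(74+87r)+o(1)\\&=2\psi'(0)-\tfrac{67}{83}(r-3)^2+o(1).\end{aligned}$$
By (4), the set $\{u\le\delta\}$ already contributes at least $2\psi'(0)-o(1)$. Thus $r\to3$ and $\int_{u>\delta}\psi(u)\to0$. The form of $\psi$ now gives
$$\int_{A_0}(u-5)^2+\int_{C_0}|u-3|+\int_{B_0}u^2\to0.$$

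It follows that $|A_0|+|C_0|\to3$ and $25|A_0|+9|C_0|\to43$, which determines both limits. Then $\int_Su\to11$ and $\int_{B_0}u\to2$, so $\iint_{S^2}U\ge9-o(1)$. Hence $\iint_{S^2}(1-U)\to0$, and the claims about $\pi$ follow. ∎

### 6.3 The model kernels are locally extremal

An approximate inequality would only show that the entropy changes rapidly. For a jump, every error must be small relative to a measure of the defect of $U$, however small that defect is.

**Lemma 5.** *Along a critical sequence there are $\theta\to\theta_0$, numbers $\Delta\ge0$ and a constant $\kappa>0$ such that, eventually,*
$$|M(U)-\Phi_\epsilon(\theta)|=O(\Delta),\qquad L\big(M(U)-\Phi_\epsilon(\theta)\big)\ge\kappa\Delta.$$

*Proof.* We modify the kernel in three steps, $U\to U_1\to U_2\to U_\theta$. We show that step $i$ changes $M$ by $O(\Delta_i)$ and lowers $L(M)$ by $\Omega(\Delta_i)$. Then $\Delta=\Delta_1+\Delta_2+\Delta_3$ is as required.

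Fix a small absolute constant $\eta>0$. Let $A$, $C$ and $B'$ be the sets on which $\pi$ is within $\ell^1$-distance $\eta$ of $(1,2,2)$, $(1,2,0)$ and $(0,0,0)$, respectively. Let $Y$ be the rest of $X$, and put $B=B'\cup Y$. Lemma 4 gives $|Y|\to0$.

Let $g$ equal $-1,-\gamma,1$ on $A,C,B$. Below, $Q$ denotes any of the polynomials $s^2,s^3,s^4,P$.

*Step 1: exceptional rows.* Obtain $U_1$ by setting the rows and columns in $Y$ to zero, and let $\Delta_1=\int_Y(1+u^4)$.

Off $Y$ we have $u\le6$ and $Q(y)-Q(y_1)=Q'(\xi)(y-y_1)$, where $\xi=u+o(1)$ uniformly. Also $Q'(\xi)=O(u+\epsilon)$, so $\int_{Y^c}|Q'(\xi)|=O(1)$. On $Y$ we have $y_1=O(\epsilon)$. Lemma 1 therefore gives
$$\int\big(Q(y)-Q(y_1)\big)=\int_Y\Big[Q(y(x))+\int_{Y^c}U(x,x')Q'(u(x'))\,dx'\Big]dx+o(\Delta_1),$$
$$M_1(U)-M_1(U_1)=\int_Y\Big[u(x)+\int_{Y^c}U(x,x')\,dx'\Big]dx+o(\Delta_1).$$
Thus $M$ changes by $O(\Delta_1)$.

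By Lemmas 2(a) and 4, $p'(u)-g\to0$ in $L^2(Y^c)$. Since $\int U(x,\cdot)^2\le u(x)$, Cauchy–Schwarz shows that the decrease in $L(M)$ is
$$\int_Y\big[u+P(y)-\pi_1-\gamma\pi_2+\pi_3\big]+o(\Delta_1).$$
Where $u$ exceeds a large constant, the integrand is $\Omega(u^4)$, because $y\ge u/\rho$. Elsewhere it equals $J(\pi)+o(1)$. There $\pi$ is bounded, lies within $o(1)$ of the domain in Lemma 2(b), and is at least $\eta$ away from the three zeros. So the integrand is $\Omega(1+u^4)$ throughout $Y$.

*Step 2: the full and empty blocks.* Let $U_2$ equal $1$ on $(A\cup C)^2$, equal $0$ on $B\times(B\cup C)$, and agree with $U_1$ on $A\times B$. Put $V=U_1-U_2$ and $\Delta_2=\|V\|_1$.

In both kernels, the degrees on $A,C,B$ are within $2\eta$ of $5,3,0$. By Lemma 1 and the mean value theorem as above, $M$ changes by $O(\Delta_2)$, and $L(M)$ decreases by
$$\iint V(x,x')\frac{g(x)+g(x')}2+\big(O(\eta)+o(1)\big)\Delta_2.$$
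The constant in $O(\eta)$ depends only on $p$. On $(A\cup C)^2$ we have $V\le0$, and its weight is at most $-\gamma$. On $B\times(B\cup C)$ we have $V\ge0$, and its weight is at least $(1-\gamma)/2$. For small $\eta$, the decrease is at least $\Delta_2/5$.

*Step 3: the random block.* Replace $U_2$ on $A\times B$ by its average. The result is a model kernel $U_\theta$, and $\theta\to\theta_0$ by Lemma 4. Write $\bar y$ for its function $y$. Put $Z=U_2-U_\theta$ and $z(x)=\int Z(x,\cdot)$. Then $|Z|\le1$, the rows of $Z$ have bounded $L^1$ norm, $\iint Z=0$, and $z=0$ on $C$.

For a bipartite graph $\Gamma$ with a designated side $I$, let
$$\tau(\Gamma)=\epsilon^{|V(\Gamma)|}\int\prod_{ij\in E(\Gamma)}Z(x_i,x_j),$$
where $x_i$ ranges over $A$ for $i\in I$, and over $B$ otherwise. If a pattern contains $o$, define $\tau_x(\Gamma)$ by fixing $x_o=x$ and omitting one factor $\epsilon$. It is zero if $x$ is in the wrong class. For other patterns put $\tau_x=\tau$.

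Let $T=\epsilon^{-2}\tau(C_{2\ell})\ge0$, with $T=0$ if there is no cycle pattern. Set
$$\Delta_3=\int z^2+T.$$
Appendix A.2 proves that every pattern satisfies
$$\tau(\Gamma)=O(\epsilon^3\Delta_3)\quad\text{unless $\Gamma$ is a $2\ell$-cycle}, \tag{6}$$
$$\int\tau_x(\Gamma)^2\,dx=O(\epsilon^3\Delta_3)\quad\text{unless $\Gamma$ is a single root edge}. \tag{7}$$

Expand $\prod(1-U_\theta-Z)$ over the edges of $F$. In each term, record the edges carrying $Z$ and which of their ends lie in $A$. Both $1-U_\theta$ and $Z$ vanish on $A^2$, so only patterns contribute:
$$\rho\epsilon\,(y_2-\bar y)(x)=-\sum_{(\Gamma,I)}(-1)^{|E(\Gamma)|}\,w_{\Gamma,I}(x)\,\tau_x(\Gamma). \tag{8}$$
Here $w_{\Gamma,I}\in[0,1]$ is the conditional mean of the remaining factors, and depends only on the class of $x$. If $o\in V(\Gamma)$, it is a constant equal to $1-O(\epsilon)$. Otherwise it is $1-O(\epsilon)$ on $B$.

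The single root edges contribute $(1-O(\epsilon))\rho\epsilon z$ to (8). By (7),
$$y_2-\bar y=z+\tilde z,\qquad\int\tilde z^2=O(\epsilon\Delta_3). \tag{9}$$

The function $Q'(\bar y)$ is constant on each class. It equals $Q'(5)+o(1)$ on $A$, is $O(\epsilon)$ on $B$, and has bounded $L^1$ norm. Integrating (8) and using (6), we obtain
$$M_1(U_2)-M_1(U_\theta)=-\frac NeT+o(\Delta_3),$$
$$\int Q'(\bar y)(y_2-\bar y)=-\frac{N_o}\rho Q'(5)\,T+o(\Delta_3).$$
By (9), the Taylor remainder $\frac12\int Q''(\xi)(y_2-\bar y)^2$ is $O(\Delta_3)$. Hence $M$ changes by $O(\Delta_3)$.

Finally take $Q=P$. We have $P'(5)=-2$. For small $\eta$, Lemma 2(a) bounds $P''(\xi)$ below by a positive constant on $A\cup B$. So for some $\kappa'>0$, the decrease in $L(M)$ is at least
$$\Big(\frac{2N_o}\rho-\frac Ne\Big)T+\kappa'\int z^2-o(\Delta_3).$$
By (2), this is $\Omega(\Delta_3)$. This is the only use of admissibility. ∎

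*Proof of Theorem 1.* Write $M=(M',M_4)$. By Lemma 2(c), near $\mu$ the image of $\Phi_\epsilon$ is the zero set of a function $\zeta_\epsilon(M)=M_4-G_\epsilon(M')$. This function is jointly smooth in $(\epsilon,M)$, and $\nabla\zeta_0(\mu)$ is a positive multiple of $L$. Since $\zeta_\epsilon(\Phi_\epsilon(\theta))=0$, Lemma 5 and the mean value theorem show that every critical sequence eventually satisfies
$$\zeta_\epsilon(M(U))\ge\kappa''\Delta\ge0 \tag{10}$$
for some constant $\kappa''>0$. Consequently there is $\beta>0$ such that
$$\epsilon<\beta,\quad|M(U)-\mu|<\beta,\quad\zeta_\epsilon(M(U))<0\quad\Longrightarrow\quad\mathcal E(U)\le2-\beta. \tag{11}$$
Indeed, counterexamples with $\beta\to0$ would form a critical sequence violating (10).

Choose a small ball about $\mu$, and then fix a small $\epsilon$. The ball contains $\Phi_\epsilon(\theta_0)$, and by Lemma 3 all its points are attained with positive entropy. By (3), its points with $\zeta_\epsilon=0$ are attained with $\mathcal E\ge2-\beta/2$. Together with (11), this gives the two bounds, with
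$$\sigma_+=(2-\beta/2)\,\epsilon^2\log(1/\epsilon),\qquad\sigma_-=(2-\beta)\,\epsilon^2\log(1/\epsilon).$$

Let $\zeta$ be $\zeta_\epsilon$ written in the coordinates $\boldsymbol\phi$. Each $M_k$ is a constant multiple of $\epsilon^{-k-1}\int(1-f_W)^k$, so
$$\frac{\partial\zeta}{\partial\phi_m}=(-1)^m\binom4m\rho^{-4}\epsilon^{-5}(1+O(\epsilon))\ne0.$$
Take $\mathcal U$ to be a small ball about the density vector of $U_{\theta_0}$. ∎

**Remark 1.** For this fixed $\epsilon$, entropy is continuous in $L^1$. By (11), all kernels $L^1$-close to $U_{\theta_0}$ therefore have $\zeta\ge0$. In the terminology of [16], applied to graphons, this is a local boundary point whose image is not on the global boundary.

**Remark 2.** One may instead count all copies of an unrooted $F$ that contain a vertex. This replaces $f_W$ by its average over all roots. Lemma 1 and (8) can be averaged in the same way, with $\rho$ and $N_o$ replaced by $2e/|V(F)|$ and $\ell N/|V(F)|$. Condition (2) then reads $\ell>1$. So for this notion of $F$-degree, Theorem 1 holds for every connected $F$ with an edge.

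## 7 The edge-degree problem revisited

We now prove Theorem 2. Here $F$ is an edge, so $y=u$ and $M_k=m_k$. The case $d=4$ is contained in Theorem 1.

### 7.1 At most three moments

Let $d\le3$, and suppose that $\Psi_d$ is not lower semicontinuous at $\boldsymbol\phi$. We show that $\boldsymbol\phi$ lies on the boundary of $\mathcal R_d$. Let $W$ be a maximizer, with degree function $f$. Since $\Psi_d\ge0$, we must have $H(W)>0$.

Call any measurable $r:[0,1]\to[0,1]$ a *row*. Given finitely many rows $r_i$ and small $\alpha_i\ge0$, shrink $W$ to measure $1-\sum\alpha_i$. Add classes of measures $\alpha_i$, attached to the old points by the rows $r_i$ and with no other edges. The new graphon has entropy at least $(1-\sum\alpha_i)^2H(W)$. Its density vector is
$$\boldsymbol\phi+\sum\alpha_iv(r_i)+O(|\alpha|^2),\qquad v(r)_k=\Big(\int r\Big)^k-\int f^k+k\int f^{k-1}(r-f).$$

Suppose that the vectors $v(r)$ generate $\mathbb R^d$ as a convex cone. Representing the coordinate vectors and their negatives, we can choose $\alpha=O(|\xi|)$ continuously in $\xi$ with $\sum\alpha_iv(r_i)=\xi$. By Brouwer's theorem, every $\boldsymbol\phi'$ near $\boldsymbol\phi$ is then attained with entropy at least $H(W)-O(|\boldsymbol\phi'-\boldsymbol\phi|)$. This contradicts our assumption.

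The cone therefore lies in a half-space. So there is a nonconstant polynomial $Q$ of degree at most $d$ such that, with $g=Q'(f)$, every row satisfies
$$\Lambda(r):=Q\Big(\int r\Big)+\int rg\ \le\ \int Q(f)+\int fg=\int\Lambda(W(x,\cdot))\,dx.$$
Hence almost every row of $W$ maximizes $\Lambda$. We ignore null sets from now on. First variations give
$$W(x,x')=1\ \text{ if }g(x)+g(x')>0,\qquad W(x,x')=0\ \text{ if }g(x)+g(x')<0. \tag{12}$$
Since $H(W)>0$, the polynomial $Q$ is not linear.

Call $x$ *fractional* if $0<W(x,\cdot)<1$ on a set of positive measure. On that set $g=-g(x)$. Varying the row there shows that $f(x)$ is a local maximum of $s\mapsto Q(s)-sg(x)$. As $Q$ has degree two or three, $Q''(f(x))<0$.

Every degree $f(x)$ maximizes $Q(s)+\max\{\int rg:\int r=s\}$ over $s\in[0,1]$. The second term is concave, so at most one degree value $f_0$ lies in the interval $\{Q''<0\}$. All fractional points thus have degree $f_0$. Applying (12) to pairs with $0<W<1$ gives $Q'(f_0)=0$.

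If $Q$ is quadratic, it follows that $\int(f-f_0)^2=0$.

If $Q$ is cubic, then $\{Q''<0\}$ is a half-line, and all other degrees lie on one side of $f_0$. Passing to $1-W$ and $Q(1-s)$ if necessary, assume that they exceed $f_0$. Consider a point with $f(x)>f_0$.

- If $g(x)<0$, then by (12) its row is dominated by the rows of degree $f_0$. This is impossible.
- If $g(x)=0$, then $f(x)$ is the strict local minimum of $Q$. Slightly raising or lowering the row on $\{f=f_0\}$ increases $\Lambda$. This is also impossible.

Hence $g>0$ off $\{f=f_0\}$, and (12) gives $f=1$ there. Thus $\int(f-f_0)^2(1-f)=0$.

In both cases, a nonconstant affine function that is nonnegative on $\mathcal R_d$ vanishes at $\boldsymbol\phi$. So $\boldsymbol\phi$ is a boundary point. ∎

### 7.2 Five or more moments

Let $d\ge5$. We arrange for a very small set of high-degree vertices to dominate the higher moments. Put
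$$\omega=\epsilon\log(1/\epsilon),\qquad \hat m=\big(\epsilon^{k-4}m_k/\omega\big)_{k=5}^d.$$
Then $(M,\hat m)$ is an affine coordinate system on $\mathbb R^d$.

Start with a kernel from Lemma 3 or with $U_\theta$. For $j=1,\dots,d-4$, remove from $B$ a set of measure $\alpha_j\omega\epsilon^4$, where $\alpha_j\in[1/2,2]$. Join this set only to the remainder of $B$, with density $j/d$. This changes $M$ by $O(\omega)$, and
$$\hat m_k\to\sum_j\alpha_j(j/d)^k$$
uniformly. The limit is an invertible linear function of $\alpha$. Let $\hat m^*$ be its value at $\alpha=(1,\dots,1)$. By Lemma 3 and Brouwer's theorem, a fixed neighborhood of $(\mu,\hat m^*)$ is feasible for small $\epsilon$.

Let $\mathcal E^*(t)$ be the largest value of $\mathcal E$ subject to
$$M=\Phi_\epsilon(\theta_0)+(0,0,0,t),\qquad\hat m=\hat m^*.$$
For small $|t|$ this is an interior point, and $\zeta_\epsilon(M)=t$. By (11), $\mathcal E^*(-\omega)\le2-\beta$.

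Next apply Brouwer's theorem to the modified $U_\theta$, to match all coordinates except $M_4$. By Lemma 2(c), the solution has $\theta=\theta_0+O(\omega)$. So for some $t_1=O(\omega)$,
$$\mathcal E^*(t_1)\ge2-O(1/\log(1/\epsilon)).$$

Suppose that $\Psi_d$ is continuous in the interior. Then for every small $\epsilon$ there is $t=O(\omega)$ with
$$\mathcal E^*(t)=2-(\log(1/\epsilon))^{-1/2}. \tag{13}$$
The corresponding maximizers $U$ form a critical sequence. By (10), $\Delta=O(\omega)$. By Lemma 2(c), the parameter in Lemma 5 then satisfies $\theta=\theta_0+O(\omega)$.

Take $A$ and $B'$ from the proof of Lemma 5. Let $v$ and $v'$ be the row and column integrals of $U$ restricted to $A\times B'$. Steps 1 and 2 left this block unchanged, so its total mass is $aq=2+O(\omega)$. Moreover, $v\le3$, $v'\le\eta$, and
$$\int (v')^2\le2\Delta_3+O(\epsilon)=O(\omega).$$
Replace the block by $V(x,x')=v(x)v'(x')/(aq)\le1$. This preserves every degree, and hence all $d$ moments. Since $\iint V^2=O(\omega)$, Jensen's inequality gives
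$$\iint_{A\times B'}V\log\frac1V\ \ge\ aq\log\frac{aq}{\iint V^2}\ \ge\ 2\log\frac1\omega-O(1).$$
Thus $\mathcal E^*(t)\ge2-O\big(\log\log(1/\epsilon)/\log(1/\epsilon)\big)$, contradicting (13). This completes the proof of Theorem 2. ∎

## 8 Summary and Discussion

Summarizing a histogram by its moments can make the counting exponent discontinuous at interior constraints. For ordinary degrees this begins at exactly four moments. Four moments also suffice for every connected graph with an admissible root. In our examples, a high-entropy family of graphs reaches the limit of the moments it can realize, while a family of lower entropy continues past it.

Several questions remain. We do not know whether condition (2) is necessary. When the inequality is reversed, short cycles enter Step 3 with the opposite sign, and our argument fails. For general $F$ we have not settled $d=2,3$ or $d\ge5$. Finally, our jumps occur near the complete graph and have order $\epsilon^2\log(1/\epsilon)$ for a small fixed $\epsilon$. It would be interesting to know how large a jump can be.

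## A Appendix

### A.1 Proof of Lemma 2

Part (a) follows by substitution.

For (b), fix $s=\pi_1+\pi_2+\pi_3$. Since $-1<-\gamma<1$, the unique minimizer of $J$ fills $\pi_1$ first, then $\pi_2$, then $\pi_3$. With $\chi(s)=(5-s)^2(164s+498)/7545$, the minimum equals
$$\begin{cases}P(s),&0\le s\le1,\\ (3-s)(1+\gamma-\chi(s)),&1\le s\le3,\\ (s-3)\chi(s),&s\ge3.\end{cases}$$
We have $P>0$ on $(0,1]$. The function $\chi$ decreases on $[1,3]$, and
$$\chi(1)=\frac{10592}{7545}<\frac{11130}{7545}=1+\gamma.$$
So the minimum is positive except at $s=0,3,5$.

For (c), the Jacobian of $\Phi_0$ at $\theta_0$ has rows
$$(10,6,2),\quad(47,31,10),\quad(254,156,75),\quad(1341,797,500).$$
The first three have determinant $656$. The combination of all four with coefficients $7545,\,2546,\,-1634,\,164$ is zero. ∎

### A.2 Proof of the pattern estimates (6) and (7)

Bound the factors outside a spanning forest by $1$, and integrate out leaves one at a time. The rows of $Z$ are bounded in $L^1$ and $\|Z\|_1=O(1)$. So each integral, without its power of $\epsilon$, is $O(1)$, even with one vertex fixed. In particular, $\Delta_3=O(1)$ and $\tau_x(\Gamma)=O(\epsilon^{|V(\Gamma)|-1})$.

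*Forests.* If some component is a single edge, then $\tau(\Gamma)=0$. Otherwise a component has two nonadjacent leaves. Integrating them out produces $z(x_i)z(x_j)$, which is at most $\frac12(z(x_i)^2+z(x_j)^2)$ in absolute value. Hence
$$\tau(\Gamma)=O\Big(\epsilon^{|V(\Gamma)|}\int z^2\Big).$$
This holds for any forest without isolated vertices, and gives (6).

Suppose that $\Gamma$ contains $o$ and is not a single edge. Then $\int\tau_x(\Gamma)^2\,dx=\epsilon^{-1}\tau(\Gamma')$, where $\Gamma'$ consists of two copies of $\Gamma$ glued at $o$. This is a forest with at least five vertices, which gives (7).

*Patterns containing a cycle.* Take a shortest cycle of $\Gamma$. It has no chord in $\Gamma$, and its length is $2j\ge2\ell$. Let $\mathcal Z:L^2(B)\to L^2(A)$ be the operator with kernel $\epsilon Z$. Its Hilbert–Schmidt norm is $O(\epsilon)$.

Fix the variables outside the cycle. The integral over the cycle, with its factor $\epsilon^{2j}$, is the trace of a product of $2j$ copies of $\mathcal Z$ or $\mathcal Z^*$, interleaved with multiplication operators of norm at most $1$. By Hölder's inequality for Schatten norms, its absolute value is at most
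$$\|\mathcal Z\|_{2j}^{2j}=O(\epsilon^{2(j-\ell)})\,\epsilon^2T.$$
Each outside variable is integrated against $\epsilon\,dx$, which has mass at most $1$. Thus $\tau(\Gamma)=O(\epsilon^2T)$. We gain a further factor $O(\epsilon)$ in each of the following cases:

- $j>\ell$.
- An outside vertex lies in $I$, since $\epsilon|A|=O(\epsilon)$.
- An outside vertex is a leaf attached to the cycle, since integrating it first gives the multiplier $\epsilon z=O(\epsilon)$.

Suppose that none of these applies and that $\Gamma$ is not the cycle itself. Then each outside vertex has at least two neighbors, all on the cycle. This creates a cycle of length at most $j+2$. So $j=\ell=2$ and $\Gamma=K_{2,k}$ with $k\ge3$. The kernel $\mathcal K$ of $\mathcal Z\mathcal Z^*$ is uniformly $O(\epsilon)$, and therefore
$$|\tau(\Gamma)|\le\epsilon^2\iint_{A^2}|\mathcal K|^k=O(\epsilon)\,\tau(C_4).$$
This proves (6).

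If $o\in V(\Gamma)$, insert the sign of $\tau_x(\Gamma)$ as one more factor at the root. The trace bound gives $\epsilon\int|\tau_x(\Gamma)|\,dx=O(\epsilon^2T)$. Since $\tau_x(\Gamma)=O(\epsilon^3)$, we obtain (7).

*Patterns avoiding the root.* By (6) and the definition of $T$, $\tau(\Gamma)=O(\epsilon^2\Delta_3)$. Hence $\int\tau_x(\Gamma)^2\,dx=\epsilon^{-1}\tau(\Gamma)^2=O(\epsilon^3\Delta_3)$. ∎
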